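\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{How many values must a meeting instrument take? Sharp limits to generic identification in an iterative network formation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How much exogenous variation in meetings does it take to tell taste from opportunity? We study the nonparametric network formation game of Alvarez, Pinto and Ponczek, with $N\ge3$ agents, a known smooth shock distribution, and a $k$-valued instrument that shifts meetings but not preferences. For every utility profile and almost every meeting process, the threshold is $k=N$. With fewer values, no marginal utility or meeting probability is identified, even if the network is seen after every round. With $N$ values, two snapshots with a full-support baseline identify all of them, even if the number of intervening rounds is an independent draw from an unknown law. We then ask at how many networks the one-round transition probabilities must be known to identify any marginal utility generically. For each $k\ge N$ we determine the logarithm of this number up to $O(N\log N)$. The number is $e^{\Theta(N^2)}$ when $k=O(N)$, and it is polynomial only if $k\ge N^2-O(N)$.
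\end{abstract}

\section{Introduction}

Friends may resemble each other because they like similar people or because they mostly encounter similar people. A policy that changes who encounters whom has different effects in the two cases. Alvarez, Pinto and Ponczek (2026), henceforth APP, ask whether the two mechanisms can be separated when many independent networks are each observed twice. They use the game of Mele (2017), in which one ordered pair is drawn in each round and its first member reconsiders her link to the second.

One of their strategies uses a variable, such as a seating plan, that changes meetings and leaves tastes alone. Their nonparametric results for such an instrument require it to push a given pair's meeting probability arbitrarily close to one (APP, Proposition 3.4). To handle an arbitrary number of rounds, they add either potential functions for preferences and meetings (Proposition 3.5) or further large-support limits (Supplemental Appendix B.4). The number of rounds is common to all networks, and is identified if it is at most $N(N-1)$.

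These conditions are sufficient, and it is not known how much of them is needed. Even with no instrument, APP exhibit a failure of the order condition for $N>2$ but do not verify the rank regularity that would make it a proof of non-identification (Supplemental Appendix B.2). In this paper, we find the smallest support that a meeting instrument can have, and we quantify the cost of a small support.\footnote{The question is specific to meeting instruments. For a variable that shifts preferences and is excluded from meetings, two values already suffice given one-round transitions (APP, Proposition 3.1).}

\paragraph{Overview of identification results} We assume $N\ge3$ and a known shock distribution with a continuous positive density. Our results hold for every utility profile and Lebesgue-almost every meeting process. If the instrument takes at most $N-1$ values, no smooth feature of preferences with a nonzero derivative is identified, even locally. If it takes $N$ values and the baseline network has full support, preferences and meetings are globally identified (Proposition \ref{p:threshold}). The second statement needs no large support, no potential and no bound on the number of rounds. That number may also vary independently across networks, a case that APP raise and leave aside (Remark 4.2).

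Identification with a small support has a cost, because it pools restrictions from many different networks. Suppose that one-round transition probabilities are known only out of a set $W$ of networks. For $k\ge N$, the smallest $W$ that identifies even one marginal utility has size
\[
\exp\{N^2\Psi(k/N)+O(N\log N)\},
\]
where $\Psi$ is an explicit positive function (Proposition \ref{p:support}). Finally, we show that the ambiguity below the threshold can be large. On an open set of meeting processes, a taste for similar friends cannot be told apart from preferences under which every dyad but one has the opposite taste (Section \ref{s:app}).

\paragraph{Relation to earlier work} Blevins (2017, 2025) studies the recovery of continuous-time games from discrete-time data. Kashaev, Lazzati and Xiao (2026) separate consideration from preferences in a model of sequential revisions, using restrictions on how peers' choices enter each. We leave the dependence of utilities and meetings on the network unrestricted.

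Our treatment of unobserved rounds starts from an idea of Barsotti, De Castro, Espinasse and Rochet (2014): a sparse transition matrix commutes with the matrix that is observed. They show that, for a given support, this determines the chain either generically or never. They also note that it never does so when the support contains the diagonal, as it does here. We prove that in the network game only a scalar is generically lost, and that the instrument recovers it.

The other tools are borrowed too. Counting dimensions is a standard route to generic identification (e.g.\ McManus, 1992). The lower bounds use theorems of Rado (1942) and Harper (1966). Passing from one agent to $N$ agents uses the entropy method for isoperimetry in product graphs; see Diskin and Samotij (2025), where a convex minorant plays the same role for edge boundaries.

\paragraph{Structure of the paper} Section \ref{s:setup} describes the game, Section \ref{s:id} states the bounds, and Section \ref{s:app} gives the homophily example. Section \ref{s:concl} closes the paper. Proofs are in the Appendix.

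\section{Setup}\label{s:setup}

There are $N\ge3$ agents. Put $m=N-1$, $d=Nm$ and $n=2^d$. A directed network is an element of $\G=\{0,1\}^d$, with one coordinate $g_{ij}$ for each ordered pair $i\ne j$. We write $g\sim w$ if $g$ and $w$ differ in one link. If that link is $ij$, the \emph{marginal utility} of the move is
\[
\Delta_{gw}u=u_i(w)-u_i(g),
\]
where $u_i:\G\to\R$ is unrestricted. Covariates other than the instrument are held fixed and omitted.

An \emph{$i$-fiber} is a set of networks obtained by fixing the links sent by every agent other than $i$. It is a copy of $\{0,1\}^m$. Adding to $u_i$ a constant on each $i$-fiber does not affect behaviour, so we regard profiles with the same marginal utilities as equal. They form a vector space $\UU$ of dimension
\[
p=Nn(1-2^{-m}),
\]
on which each $\Delta_{gw}$ is a linear functional.

In each round a pair $ij$ is selected. Agent $i$ then sets $g_{ij}$ to maximize her current utility plus a choice-specific shock $\epsilon(g_{ij})$.

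\begin{assumption}[Shocks]\label{a:shocks}
The shock vectors are i.i.d.\ and independent of the instrument, the baseline network and the selection of pairs. The distribution function $\Lambda$ of $\epsilon(0)-\epsilon(1)$ is known and has a continuous, strictly positive derivative.
\end{assumption}

This adds smoothness to Assumption 2.2 of APP, and it covers logit and probit shocks. A move from $g$ to $w\sim g$ is accepted with probability $F_{gw}(u)=\Lambda(\Delta_{gw}u)$ if it adds a link, and $F_{gw}(u)=1-\Lambda(-\Delta_{gw}u)$ if it removes one. Thus $F_{gw}+F_{wg}=1$, and $F_{gw}$ is a $C^1$ function of $\Delta_{gw}u$ with positive derivative.

\begin{assumption}[Meeting instrument]\label{a:meet}
An observed variable $Z\in\{1,\dots,k\}$ stays fixed during the game and does not enter utilities. At network $g$, given $Z=z$, the pair in which $g$ and $w\sim g$ differ is selected with probability $\rho_{gw}(z)>0$, where $\sum_{w\sim g}\rho_{gw}(z)=1$.
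\end{assumption}

Write $\rho_g(z)=(\rho_{gw}(z))_{w\sim g}$. A meeting process $\rho$ is a point of a product $\PP$ of $nk$ open simplices, and ``almost every $\rho$'' refers to Lebesgue measure on $\PP$. The one-round transition matrix has entries
\begin{equation}\label{e:Pi}
\Pi_{gw}(z)=\rho_{gw}(z)F_{gw}(u)\quad(w\sim g),\qquad
\Pi_{gg}(z)=\sum_{w\sim g}\rho_{gw}(z)F_{wg}(u),
\end{equation}
and zeros elsewhere.

\section{Identification}\label{s:id}

\subsection{Statement of the identification problem}

The researcher knows the joint law of $Z$, a baseline network and a follow-up network.

\begin{assumption}[Sampling]\label{a:sample}
Every pair $(g,z)$ has positive probability at the baseline. Given $Z=z$, the number of rounds until the follow-up has law $\mu_z$ on $\{0,1,2,\dots\}$, with $\mu_z(0)<1$. It is independent of the baseline network and of the play of the game.
\end{assumption}

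The data therefore reveal the matrices
\[
K(z)=\sum_{t\ge0}\mu_z(t)\,\Pi(z)^t,\qquad z=1,\dots,k.
\]
APP study the case in which every $\mu_z$ is a point mass at the same $\tau_0$.

For lower bounds we give the researcher the one-round probabilities themselves. Suppose she knows the rows of $\Pi(1),\dots,\Pi(k)$ indexed by a set $W\subseteq\G$. A candidate $\tilde u$ must be paired with $\tilde\rho_{gw}(z)=\Pi_{gw}(z)/F_{gw}(\tilde u)$ for $g\in W$. These numbers are positive, so they are admissible exactly when they sum to one. The identified set for preferences is thus
\begin{equation}\label{e:set}
\begin{gathered}
\II_W=\{\tilde u\in\UU:\ \Gamma_{gz}(\tilde u)=1\text{ for all }g\in W\text{ and all }z\},\\
\Gamma_{gz}(\tilde u)=\sum_{w\sim g}\rho_{gw}(z)\frac{F_{gw}(u)}{F_{gw}(\tilde u)}.
\end{gathered}
\end{equation}
Every element of $\II_\G$, with its meeting process, yields the same law for the whole path of networks as the truth does.

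\subsection{Identification of preferences and meeting probabilities}

\begin{proposition}\label{p:threshold}
Let $N\ge3$ and let Assumptions \ref{a:shocks}, \ref{a:meet} and \ref{a:sample} hold. Fix any $u\in\UU$ and any $\mu_1,\dots,\mu_k$.
\begin{enumerate}
\item[(a)] Let $k\le N-1$, and let $\phi:\UU\to\R$ be $C^1$ with $D\phi(u)\ne0$. For almost every $\rho$, the set $\phi(\II_\G)$ contains an open interval around $\phi(u)$.
\item[(b)] Let $k\ge N$. For almost every $\rho$, any $(\tilde u,\tilde\rho,\tilde\mu)$ that generates the same $K(1),\dots,K(k)$ has $\tilde u=u$ and $\tilde\rho=\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{x:threshold}.\end{proof}

Taking $\phi=\Delta_{gw}$ in part (a) shows that no marginal utility is identified. Since $\tilde\rho_{gw}=\Pi_{gw}/F_{gw}(\tilde u)$, no meeting probability is identified either. One may also take $\phi$ to be an expected outcome under a specified counterfactual meeting protocol, provided it responds to preferences to first order. The case $k=1$ proves, for almost every $\rho$, the non-identification suggested by APP's order condition.

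The threshold has a simple source. Each value of the instrument supplies one equation in \eqref{e:set} per network, and each agent contributes slightly less than one unknown per network. The proof shows that these equations are as independent as they can be. It also shows that the small surplus at $k=N$ is enough to exclude distant solutions and to absorb the unknown law of the rounds.

\begin{remark}[On genericity]
In part (b), only the true meeting process is required to be generic. The competing models are arbitrary. A parametric family of meeting processes is typically a null set, however, so neither part settles identification within such a family. In particular, part (a) does not conflict with Propositions 3.3 and 3.6 of APP, which impose restrictions that we do not.
\end{remark}

\begin{remark}[Two agents]
One value can fail to suffice for $N=2$ as well, contrary to the two-agent claim in APP's Supplemental Appendix B.2. Arrange the four networks in a cycle. Select the clockwise move with probability $a$ and accept it with probability $b$. The two transition probabilities are then $ab$ and $(1-a)(1-b)$, and exchanging $a$ and $b$ leaves them unchanged.
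\end{remark}

\subsection{Identification of the number of rounds}

\begin{corollary}\label{c:rounds}
In the setting of Proposition \ref{p:threshold}(b), the following hold for almost every $\rho$ and each $z$.
\begin{enumerate}
\item[(a)] If $\mu_z$ is known to be a point mass, it is identified, with no upper bound.
\item[(b)] If $\mu_z$ is known to be supported on $\{0,\dots,2^{N(N-1)}-1\}$, it is identified.
\item[(c)] The bound in (b) is sharp: no $\mu_z$ with support equal to $\{0,\dots,2^{N(N-1)}\}$ is identified among the laws on that set.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{x:rounds}.\end{proof}

\subsection{The trade-off between instrument values and observed networks}

There are $2^{N(N-1)}$ networks, and a researcher might hope to learn about a few decisions from a few rows of $\Pi$. We now determine how many rows are required. Fix $u$ and $k\ge N$. Let $S(N,k)$ be the least size of a set $W$ such that, for $\rho$ in a non-null set, some marginal utility is constant on $\II_W$.

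Let $H(q)=-q\ln q-(1-q)\ln(1-q)$, and put $\psi(x)=H(1/(1+x))$ for $x\ge1$. Let $x^*\approx3.2$ minimize $(\psi(x)-\psi(1))/(x-1)$ over $x>1$. Define $\Psi$ to be the linear interpolation of $\psi$ between $1$ and $x^*$, and to equal $\psi$ on $[x^*,\infty)$.

\begin{proposition}\label{p:support}
Let $k\ge N\ge3$ and let Assumptions \ref{a:shocks} and \ref{a:meet} hold. For every $u\in\UU$:
\begin{enumerate}
\item[(a)] With an absolute constant $C$,
\[
N^2\Psi(k/N)-3N\ln(N+1)-1\ \le\ \ln S(N,k)\ \le\ N^2\Psi(k/N)+CN\ln N.
\]
\item[(b)] $S(N,k)\ge N^{(d-k)/(N-1)}$. If $d/2<k\le d$, then $S(N,k)\le N^{1+2(d-k)/(N-1)}$.
\end{enumerate}
Each upper bound is met by a set $W$ that, for almost every $\rho$, identifies all marginal utilities and meeting probabilities at the networks in $W$.
\end{proposition}
\begin{proof}See Appendix \ref{x:support}.\end{proof}

If $k/N$ is bounded, then $S(N,k)=e^{\Theta(N^2)}$. If $k/N\to\infty$ and $k/N^2\to0$, then $\psi(x)\sim(\ln x)/x$ gives
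\[
\ln S(N,k)\sim\frac{N^3}{k}\ln\frac kN .
\]
By part (b), polynomially many rows suffice only if $k\ge N(N-1)-O(N)$. For ten agents and an instrument with 45 values, at least $10^5$ rows are needed. Thus $N$ values are enough in the population, but identification from a moderate number of rows takes nearly one value per ordered pair.

The proposition concerns rows of the one-round matrix. We do not claim the same bound for rows of $K$, since a multi-round row also carries information about the networks visited along the way.

\section{Application}\label{s:app}

Proposition \ref{p:threshold}(a) does not say how wide the identified set is. We now show that it can contain very different accounts of homophily. Call $u$ and $\tilde u$ \emph{opposed} if, at every network $g$, the numbers $\Delta_{gw}(\tilde u-u)$, $w\sim g$, are all nonzero and take both signs.

\begin{proposition}\label{p:example}
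Let $N\ge3$, let Assumptions \ref{a:shocks} and \ref{a:meet} hold, and let $\tilde u$ be opposed to the true profile $u$.
\begin{enumerate}
\item[(a)] If $k\le N-1$, then for every neighbourhood $V$ of $\tilde u$ there is a nonempty open set of $\rho$ on which $\II_\G\cap V\ne\emptyset$.
\item[(b)] For every $k$ there is a $\rho$ with $\tilde u\in\II_\G$ such that, at each $g$, the vectors $\rho_g(1),\dots,\rho_g(k)$ have rank $\min\{k,d-1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{x:example}.\end{proof}

Give each agent a type. Let $\sigma_{ij}=1$ if $i$ and $j$ share a type and $\sigma_{ij}=-1$ otherwise. For $\beta>0$, take the homophilous preferences
\[
u_i(g)=\beta\sum_{j\ne i}\sigma_{ij}g_{ij}.
\]
Obtain $\tilde u$ by replacing $\beta$ with $-\beta$ on all links except $12$ and $21$, adding $\varepsilon g_{12}(1-2g_{21})$ to $u_1$, and subtracting $\varepsilon g_{21}(1-2g_{12})$ from $u_2$, where $\varepsilon>0$ is arbitrary. Changing link $12$ then has $\Delta(\tilde u-u)=\varepsilon(1-2g_{12})(1-2g_{21})$, and changing link $21$ has the negative of this. Every other change has $\Delta(\tilde u-u)=\pm2\beta$. The two profiles are therefore opposed.

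Now consider APP's counterfactual of uniformly random meetings. Each link outside the dyad $\{1,2\}$ follows its own two-state chain. Its long-run probability is $\Lambda(\beta\sigma_{ij})$ under $u$ and $\Lambda(-\beta\sigma_{ij})$ under $\tilde u$. For large $\beta$, the first profile predicts that these links form almost only within types, and the second that they form almost only across types. The long-run law is continuous in preferences. By part (a), with $N-1$ values both predictions are compatible with the data on an open set of meeting processes.

Part (b) shows that ``almost every'' cannot be deleted from Proposition \ref{p:threshold}(b), however large $k$ is. Its rank is the highest possible. If the vectors $\rho_g(z)$ span $\R^d$, then \eqref{e:set} forces $F_{gw}(\tilde u)=F_{gw}(u)$ for all $w\sim g$.

\section{Conclusion}\label{s:concl}

For generic meeting processes, the large-support instrument of APP can be replaced by one with $N$ values, and by none with fewer. Near this threshold, identification from one-round transitions draws on exponentially many networks. Exclusion restrictions with small support are thus unlikely to replace restrictions on functional form in groups the size of a classroom. The corresponding trade-off for multi-round transitions from a limited set of baseline networks remains open.

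\appendix
\section{Proofs of the main results}

For $A\subseteq\{0,1\}^m$, let $\bar A$ consist of $A$ and its neighbours. Let $B_\ell$ be the set of points with at most $\ell$ ones, and let $b_\ell=|B_\ell|$, with $b_{-1}=0$. We use two published theorems.

\medskip\noindent\emph{Rado's theorem.} Finite subsets $E_1,\dots,E_q$ of a vector space have linearly independent representatives $e_j\in E_j$ if and only if $\bigcup_{j\in J}E_j$ has rank at least $|J|$ for every $J\subseteq\{1,\dots,q\}$.

\medskip\noindent\emph{Harper's theorem.} For every $A\subseteq\{0,1\}^m$ there are $t$ and $A^*$ with $B_{t-1}\subseteq A^*\subseteq B_t$, $|A^*|=|A|$ and $|\overline{A^*}|\le|\bar A|$.

\subsection{A counting criterion}

For $U\subseteq\G$, let $R(U)$ be the rank of $\{\Delta_{gw}:g\in U,\ w\sim g\}$. For $A\subseteq\{0,1\}^m$, let $r(A)$ be the rank of the functionals $h\mapsto h(a')-h(a)$, with $a\in A$ and $a'\sim a$, acting on functions $h$ on the cube. The edges touching $A$ form a graph on $\bar A$, and the functionals vanish exactly when $h$ is constant on each of its $c(A)$ components. Utilities on different fibers, or of different agents, vary independently. Hence
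\begin{equation}\label{e:R}
r(A)=|\bar A|-c(A),\qquad R(U)=\sum_\Phi r(U\cap\Phi),
\end{equation}
where $\Phi$ runs over the fibers of all agents. Let $f(U)$ be the number of fibers contained in $U$.

\begin{lemma}\label{l:rank}
The full cube has $r=2^m-1$, and every proper subset $A$ has $r(A)\ge|A|$. For nonempty $U\subseteq\G$,
\[
R(U)\ge N|U|-f(U),\qquad f(U)\le|U|-1,\qquad p-R(\G\setminus U)\le N|U|-N.
\]
\end{lemma}
\begin{proof}
The value for the full cube follows from \eqref{e:R}. Let $A$ be proper, and suppose $h$ vanishes outside $A$ and is annihilated by the functionals. Following a path from any point of $A$ until it first leaves $A$ shows that $h=0$. So $r(A)\ge|A|$.

Each network lies in $N$ fibers. This gives the first inequality, and also $f(U)\le N2^{-m}|U|<|U|$, since $N<2^{N-1}$. Finally, $p-R(\G\setminus U)=\sum_\Phi[2^m-1-r(\Phi\setminus U)]$. A fiber that misses $U$ contributes zero. A fiber that meets $U$ contributes at most $|\Phi\cap U|-1$, and at least $N$ fibers meet $U$.
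\end{proof}

\begin{lemma}\label{l:null}
Let $T\subseteq\R^a$ be open and let $q>a$. For $j\le q$, let $y_j:T\to\R^d$ and $s_j:T\to\R$ be $C^1$, and suppose that the entries of $y_j(t)$ are never all equal. The tuples $(\rho_1,\dots,\rho_q)$ of positive probability vectors for which some $t\in T$ solves $\rho_j\cdot y_j(t)=s_j(t)$ for all $j$ form a null set.
\end{lemma}
\begin{proof}
The $j$th equation has a nonzero derivative along the $j$th simplex and involves no other simplex. The solutions $(t,\rho_1,\dots,\rho_q)$ therefore form a $C^1$ manifold of dimension $a+q(d-1)-q$, or the empty set. This dimension is below $q(d-1)$, so the projection to the product of simplices is null.
\end{proof}

\begin{lemma}\label{l:crit}
Fix $u$ and a nonempty $W\subseteq\G$.
\begin{enumerate}
\item[(a)] Suppose $R(U)>k|U|$ for all nonempty $U\subseteq W$. If $\phi$ is $C^1$ and $D\phi(u)\ne0$, then for almost every $\rho$ the set $\phi(\II_W)$ contains an open interval around $\phi(u)$.
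\item[(b)] Suppose $R(W)-R(W\setminus U)<k|U|$ for all nonempty $U\subseteq W$. Then for almost every $\rho$, each $\tilde u\in\II_W$ has $\Delta_{gw}\tilde u=\Delta_{gw}u$ for all $g\in W$ and $w\sim g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Differentiating \eqref{e:set} gives
\begin{equation}\label{e:D}
D\Gamma_{gz}(\tilde u)=-\sum_{w\sim g}\rho_{gw}(z)\,\kappa_{gw}(\tilde u)\,\Delta_{gw},
\end{equation}
where $\kappa_{gw}(\tilde u)>0$ does not depend on $\rho$. Work in the dual of $\UU$ modulo the line spanned by $D\phi(u)$. Attach to each $(g,z)$ with $g\in W$ the set $\{\Delta_{gw}:w\sim g\}$. A collection of indices involving the networks in $U$ has at most $k|U|$ members. The union of its sets has rank at least $R(U)-1\ge k|U|$. By Rado's theorem, there are neighbours $w(g,z)$ such that the functionals $\Delta_{g,w(g,z)}$, together with $D\phi(u)$, are linearly independent.

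Let each $\rho_g(z)$ be the point mass at $w(g,z)$. At this boundary point of $\PP$, the derivative of $((\Gamma_{gz})_{g\in W,z},\phi)$ at $u$ has full row rank. Some maximal minor is therefore a nonzero polynomial on the affine hull of $\PP$, and it is nonzero for almost every $\rho$. For such $\rho$ the map is a submersion at $u$. Since $\Gamma_{gz}(u)=1$, its image contains $(1,\dots,1,t)$ for all $t$ near $\phi(u)$.

(b) Write
\begin{equation}\label{e:y}
y_g(\tilde u)=\big(F_{gw}(u)/F_{gw}(\tilde u)\big)_{w\sim g},
\end{equation}
so that $\Gamma_{gz}=\rho_g(z)\cdot y_g$. Given $\tilde u\in\II_W$, let $U$ be the set of $g\in W$ at which the entries of $y_g(\tilde u)$ are not all equal. At $g\in W\setminus U$ the common entry must be one, so the marginal utilities there are the true ones. The vector of marginal utilities of $\tilde u$ at the networks in $W$ thus lies in an affine space of dimension $R(W)-R(W\setminus U)$, which does not depend on $\rho$. It lies in the open subset where $y_g$ has unequal entries for every $g\in U$.

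If $U\ne\emptyset$, Lemma \ref{l:null} applies to the $k|U|$ equations at $U$ and confines $\rho$ to a null set. There are finitely many $U$, so $U=\emptyset$ for almost every $\rho$.
\end{proof}

\subsection{Recovering one round up to a scalar}

Call a matrix \emph{local} if its $(g,w)$ entry is zero unless $w=g$ or $w\sim g$. We fix $z$ and drop it from the notation.

\begin{lemma}\label{l:comm}
Fix $u$ and a law $\mu$ with $\mu(0)<1$. For almost every $\rho$, the matrix $\Pi$ has $n$ distinct eigenvalues, and every local matrix that commutes with $K$ is a linear combination of $I$ and $\Pi$.
\end{lemma}
\begin{proof}
\emph{Step 1: there is a Hamiltonian path $v_1,\dots,v_n$ in $\G$ such that, for each $\ell\in\{2,\dots,n-1\}$, some $v_j$ and $v_{j+\ell}$ are not adjacent.}

Describe a path by the word of coordinates that it changes. The reflected Gray code is given by $\omega_1=1$ and $\omega_{j+1}=\omega_j\,(j+1)\,\omega_j$. The word $\omega_j$ traverses a $j$-cube, has the letter $1$ exactly in its odd positions, and has the net effect of changing coordinate $j$. Use the word $\omega_{d-1}\,d\,\omega'_{d-1}$, where the prime exchanges the letters $d-2$ and $d-1$. It describes a Hamiltonian path whose endpoints differ in three coordinates. Since $d\ge6$, the letter $1$ still occupies exactly the odd positions.

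Suppose $v_j\sim v_{j+\ell}$ for all $j\le n-\ell$. The cube is bipartite, so $\ell$ is odd. The endpoints are not adjacent, so $3\le\ell\le n-2$. Then $v_1,v_2,v_{\ell+2},v_{\ell+1}$ is a four-cycle, and opposite sides of a four-cycle change the same coordinate. The letter in the even position $\ell+1$ is therefore $1$, a contradiction.

\medskip\noindent\emph{Step 2: the conclusion holds at one boundary point.}

Let $\rho_{v_j}$ be uniform on the one or two neighbours of $v_j$ along the path. In this ordering $\Pi$ is tridiagonal, with positive entries next to the diagonal. It is diagonally similar to the symmetric tridiagonal matrix $M$ with $M_{gw}=\sqrt{\Pi_{gw}\Pi_{wg}}$. An eigenvector of $M$ is determined by its first entry, so the eigenvalues are distinct. By \eqref{e:Pi},
\[
x'Mx=\sum_{\{g,w\}:\,g\sim w}\Big(\sqrt{\rho_{gw}F_{wg}}\;x_g+\sqrt{\rho_{wg}F_{gw}}\;x_w\Big)^2\ge0,
\]
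so they lie in $[0,1]$.\footnote{This is a version of the nonnegativity of the spectrum of heat-bath chains (Dyer, Greenhill and Ullrich, 2014).} The function $\lambda\mapsto\sum_t\mu(t)\lambda^t$ is strictly increasing there. Hence $K$ has distinct eigenvalues and the same eigenvectors as $\Pi$.

A matrix that commutes with $K$ is therefore a polynomial in $\Pi$ of some degree $\ell\le n-1$. If $\ell\ge2$, each of its entries $(v_j,v_{j+\ell})$ is nonzero, because only the leading term contributes to it. By Step 1, such a matrix is not local.

\medskip\noindent\emph{Step 3: the conclusion holds almost everywhere.}

The discriminant of the characteristic polynomial of $\Pi$ is a polynomial in $\rho$. It is nonzero by Step 2, which proves the first assertion.

The series for $K$ converges uniformly, so $K$ is continuous on the closed product of simplices. In the interior $\Pi$ is primitive, and $P=\lim_t\Pi^t$ is a rational function of $\rho$. Moreover
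\[
K=(1-\mu(0))P+\sum_{t\ge0}\mu(t)(\Pi-P)^t,
\]
and $\Pi-P$ has spectral radius below one. So $K$ is real analytic in the interior.

Consider the linear map $B\mapsto BK-KB$ on local matrices. By Step 2, its kernel has dimension two at a boundary point. A minor that witnesses this is nonzero at nearby interior points. Being analytic, it is nonzero almost everywhere. The kernel always contains $I$ and $\Pi$, so they span it for almost every $\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{p:threshold}}\label{x:threshold}

(a) Lemma \ref{l:rank} gives $R(U)\ge(N-1)|U|+1>k|U|$ for every nonempty $U$. Apply Lemma \ref{l:crit}(a) with $W=\G$.

\medskip\noindent(b) Take $\rho$ such that Lemma \ref{l:comm} holds for every $z$, and suppose $(\tilde u,\tilde\rho,\tilde\mu)$ generates the same data. Its transition matrix $\tilde\Pi(z)$ is local and commutes with $K(z)$, so it is a linear combination of $I$ and $\Pi(z)$. Comparing off-diagonal entries gives numbers $s_z>0$ with
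\begin{equation}\label{e:scale}
s_z\,\tilde\rho_{gw}(z)F_{gw}(\tilde u)=\rho_{gw}(z)F_{gw}(u)\qquad\text{for all }g\sim w.
\end{equation}
Divide by $F_{gw}(\tilde u)$ and sum over $w$. With $y_g$ as in \eqref{e:y}, we obtain
\begin{equation}\label{e:s}
\rho_g(z)\cdot y_g(\tilde u)=s_z\qquad\text{for all }g\text{ and }z.
\end{equation}
Let $U$ be the set of networks at which the entries of $y_g(\tilde u)$ are not all equal.

\medskip\noindent\emph{Case 1: $U=\G$.} There are $kn$ equations in \eqref{e:s}, and the unknowns $(\tilde u,s_1,\dots,s_k)$ have dimension $p+k$. Since $n2^{-m}>1$, we have $p<N(n-1)\le k(n-1)$. By Lemma \ref{l:null}, this case occurs only for a null set of $\rho$.

\medskip\noindent\emph{Case 2: $\emptyset\ne U\ne\G$.} At any $g\notin U$, equation \eqref{e:s} says that the common entry of $y_g$ equals $s_z$ for every $z$. So all $s_z$ equal one number $s$, and
\begin{equation}\label{e:out}
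F_{gw}(\tilde u)=F_{gw}(u)/s\qquad\text{for }g\notin U,\ w\sim g.
\end{equation}
Choose $R(\G\setminus U)$ independent functionals $\Delta_{gw}$ with $g\notin U$, and complete them to a system of linear coordinates on $\UU$. By \eqref{e:out}, the chosen coordinates of $\tilde u$ are $C^1$ functions of $s$ on an open interval. Thus $(\tilde u,s)$ belongs to a $C^1$ family, not depending on $\rho$, whose number of parameters is
\[
p-R(\G\setminus U)+1\le N|U|-N+1<k|U|
\]
by Lemma \ref{l:rank}. Restrict the family to the open set where $y_g$ has unequal entries for all $g\in U$. Lemma \ref{l:null}, applied to the $k|U|$ equations at $U$, again confines $\rho$ to a null set.

\medskip\noindent\emph{Case 3: $U=\emptyset$.} Outside a finite union of null sets, this is the only case. Now all $s_z$ are equal and \eqref{e:out} holds for every move. Adding the equations for $(g,w)$ and $(w,g)$ gives $s=1$. Hence $\tilde u=u$, and \eqref{e:scale} gives $\tilde\rho=\rho$.\qed

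\subsection{Proof of Corollary \ref{c:rounds}}\label{x:rounds}

For almost every $\rho$, the matrix $\Pi(z)$ is identified and has $n$ distinct eigenvalues. Any equivalent law $\tilde\mu_z$ makes $\sum_t(\tilde\mu_z(t)-\mu_z(t))\lambda^t$ vanish at each of them. Since $\Pi(z)$ is primitive and $n\ge3$, some eigenvalue has $0<|\lambda|<1$, which proves (a). A polynomial of degree below $n$ with $n$ roots is zero, which proves (b).

For (c), let $\sum_{t\le n}\chi_t\lambda^t$ be the characteristic polynomial of $\Pi(z)$. It vanishes at $1$, so $\mu_z+\varepsilon\chi$ is a probability law for small $\varepsilon$. By the Cayley--Hamilton theorem, it generates the same $K(z)$.\qed

\subsection{Proof of Proposition \ref{p:support}}\label{x:support}

\emph{Step 1: reduction to a combinatorial problem.} We claim that
\begin{equation}\label{e:sandwich}
\min\{|U|:U\ne\emptyset,\ R(U)\le k|U|\}\ \le\ S(N,k)\ \le\ \min\{|U|:R(U)<k|U|\}.
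\end{equation}
If $|W|$ is below the left side, Lemma \ref{l:crit}(a) applies to every marginal utility. For the right side, suppose $R(W_0)<k|W_0|$. Among the subsets of $W_0$ that minimize $R(U)-k|U|$, let $W$ be minimal under inclusion. It is nonempty and satisfies the hypothesis of Lemma \ref{l:crit}(b). So it identifies all marginal utilities at its networks, and then the meeting probabilities there by \eqref{e:Pi}. This also yields the last sentence of the proposition.

\medskip\noindent\emph{Step 2: properties of $\Psi$.} We have
\[
\psi'(x)=-\frac{\ln x}{(1+x)^2}\in[-\tfrac14,0],\qquad \psi''(x)=\frac{2\ln x-1-1/x}{(1+x)^3}.
\]
The slope $(\psi(x)-\psi(1))/(x-1)$ is negative and tends to zero at both ends of $(1,\infty)$, so it has a minimizer $x^*$. The corresponding line lies below $\psi$ and touches it at $x^*$. It is therefore tangent there, and $\psi''(x^*)\ge0$. The numerator of $\psi''$ is increasing and is negative at $2$. Hence $x^*>2$ and $\psi$ is convex on $[x^*,\infty)$. It follows that $\Psi$ is convex, that $0<\Psi\le\psi$, and that the slope of $\Psi$ lies in $[-1/4,0]$.

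\medskip\noindent\emph{Step 3: one agent.} For nonempty $A\subseteq\{0,1\}^m$ and $x=r(A)/|A|$, we show that
\begin{align}
\ln|A|&\ge N\psi(\max\{x,1\})-3\ln(N+1),\label{e:iso1}\\
x&\ge m-m\log_N|A|.\label{e:iso2}
\end{align}
Choose $\ell\le m$ with $b_{\ell-1}<|A|\le b_\ell$. Split $A$ into parts $A_j$ according to the components in \eqref{e:R}, so that $r(A)=\sum_j(|\bar A_j|-1)$. Harper's theorem compares $A_j$ with a set $A^*$ of the same size satisfying $0\in A^*\subseteq B_\ell$. Each point of $A^*$ has at least $m-\ell$ upper neighbours. Each of these has at most $\ell+1$ lower neighbours, and none of them is $0$. Therefore $|\bar A_j|-1\ge|A_j|(m-\ell)/(\ell+1)$. Summing over $j$ and putting $L=\ell+1$ gives $1/(1+x)\le L/N$, and so
\[
\psi(\max\{x,1\})\le H(\min\{L/N,1/2\}).
\]
Since $b_{j+1}\le Nb_j$ for $j\ge0$, we have $b_L\le N^2|A|$. If $L\le N/2$, then
\[
b_L\ge\binom m{L-1}+\binom mL=\binom NL\ge\frac{e^{NH(L/N)}}{N+1}.
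\]
If $L>N/2$, then $b_L\ge2^{m-1}\ge2^N/(N+1)$. This proves \eqref{e:iso1}.

The closed neighbourhoods of two distinct points share at most two points. So $|\bar A|\ge N|A|-|A|(|A|-1)$, and $c(A)\le|A|$ gives $x\ge m-(|A|-1)$. For $|A|\le N$, concavity of the logarithm gives $|A|-1\le m\log_N|A|$. For $|A|>N$, the right side of \eqref{e:iso2} is negative. This proves \eqref{e:iso2}.

\medskip\noindent\emph{Step 4: the lower bounds.} Let $U\ne\emptyset$ satisfy $R(U)\le k|U|$, and let $G$ be uniform on $U$. Let $A_i$ be the intersection of $U$ with the $i$-fiber through $G$, and put $x_i=r(A_i)/|A_i|$. By \eqref{e:R},
\[
\sum_i\E x_i=R(U)/|U|\le k.
\]
Given the links of the other agents, those of agent $i$ are uniform on $A_i$. The chain rule for entropy, and the fact that conditioning reduces entropy, give
\[
\ln|U|\ge\sum_i\E\ln|A_i|.
\]
By Lemma \ref{l:rank}, $\max\{x_i,1\}\le x_i+2^{-m}$. Combining \eqref{e:iso1}, Step 2 and Jensen's inequality,
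\[
\ln|U|\ge N^2\Psi(k/N+2^{-m})-3N\ln(N+1)\ge N^2\Psi(k/N)-3N\ln(N+1)-1,
\]
because $N^22^{-m}/4\le1$. In the same way, \eqref{e:iso2} gives $k\ge d-m\log_N|U|$. By \eqref{e:sandwich}, both lower bounds follow.

\medskip\noindent\emph{Step 5: balls that nearly attain \eqref{e:iso1}.} Let $N\ge105$ and $x\ge2$. We construct $A$ with
\begin{equation}\label{e:ball}
r(A)<x|A|,\qquad \ln|A|\le N\psi(x)+7\ln(N+1).
\end{equation}
Put $\alpha=N/(1+x)$, $L=\lfloor\alpha\rfloor+7\le2N/5$ and $A=B_{L-1}$. Let $D$ be the set of points of $\{0,1\}^N$ with at most $L$ ones. It has $b_L+b_{L-1}$ points, of which $b_{L-1}$ have first coordinate one. The mean number of ones on $D$ is thus $Nb_{L-1}/(b_L+b_{L-1})$.

For $1\le j\le L$ we have $\binom N{j-1}\le\frac23\binom Nj$. The mean is therefore at least $L-\sum_{t\ge0}t(2/3)^t=L-6>\alpha$. Hence $b_L<xb_{L-1}$, and $r(A)=b_L-1<x|A|$. Finally,
\[
|A|\le|D|\le(N+1)^7\sum_{j\le\alpha}\binom Nj\le(N+1)^7e^{NH(\alpha/N)}.
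\]

\medskip\noindent\emph{Step 6: the upper bounds.} For a product set $W_0=A_1\times\dots\times A_N$, equation \eqref{e:R} gives
\[
R(W_0)/|W_0|=\sum_ir(A_i)/|A_i|.
\]
By \eqref{e:sandwich}, it suffices to make this sum smaller than $k$.

For $N<105$, take $W_0=\G$ and choose $C$ large enough. Let $N\ge105$. If $k/N\ge x^*$, use \eqref{e:ball} with $x=k/N$ for every agent. Otherwise write $k/N=\lambda+(1-\lambda)x^*$ with $\lambda\in(0,1]$. Give $\lceil\lambda N\rceil$ agents the full cube, whose ratio is below one, and use \eqref{e:ball} with $x=x^*$ for the others. In both cases the sum is below $k$, and
\[
\ln|W_0|\le N^2\Psi(k/N)+N\ln2+7N\ln(N+1).
\]
This completes (a).

For (b), put $q=\lfloor2(d-k)/m\rfloor+1$, which is at most $N$ because $k>d/2$. Give $q$ agents the ball $B_1$, which has size $N$ and ratio $m/2$. Give each other agent a single point, which has ratio $m$. The sum is $d-qm/2<k$, and $|W_0|=N^q$.\qed

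\subsection{Proof of Proposition \ref{p:example}}\label{x:example}

Put $a_{gw}=F_{gw}(u)/F_{gw}(\tilde u)-1$. At each $g$, the entries of the vector $a_g$ are nonzero and take both signs. The hyperplane $a_g^\perp$ therefore meets the open positive orthant, and it has a basis $\mathcal B_g$ of $d-1$ positive probability vectors. Any choice of $\rho_g(z)\in\mathcal B_g$ gives $\Gamma_{gz}(\tilde u)=1$. This proves (b).

For (a), write $\kappa_{gw}=\kappa_{gw}(\tilde u)$ as in \eqref{e:D}, and let
\[
E_g=\Big\{\sum_{w\sim g}\xi_w\kappa_{gw}\Delta_{gw}:\ \xi\in\mathcal B_g\Big\}.
\]
Fix a nonempty $U\subseteq\G$, and let $U_1,\dots,U_c$ be its connected components under $\sim$. A vector $v\in\UU$ is annihilated by $\bigcup_{g\in U}E_g$ if and only if there are scalars $\lambda_g$ with
\[
\kappa_{gw}\Delta_{gw}v=\lambda_ga_{gw}\qquad(g\in U,\ w\sim g).
\]
If $g\sim w$ both lie in $U$, then $\Delta_{gw}=-\Delta_{wg}$ and $a_{wg}\ne0$, so $\lambda_g$ determines $\lambda_w$. The linear map $v\mapsto(\lambda_g)_{g\in U}$ on the annihilator thus has rank at most $c$. Its kernel has dimension $p-R(U)$. Hence $\bigcup_{g\in U}E_g$ has rank at least $R(U)-c$.

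Every fiber contained in $U$ lies in one component. Lemma \ref{l:rank} therefore gives
\[
R(U)-c\ \ge\ N|U|-\sum_{j=1}^c\big(f(U_j)+1\big)\ \ge\ (N-1)|U|\ \ge\ k|U|.
\]
By Rado's theorem, we can choose $\rho^0_g(z)\in\mathcal B_g$ so that the $kn$ functionals $D\Gamma_{gz}(\tilde u)$ are linearly independent. At $\rho^0$, the equations $\Gamma_{gz}=1$ are solved by $\tilde u$ and have a surjective derivative there. By the implicit function theorem, they have a solution in $V$ for every $\rho$ near $\rho^0$.\qed

\end{document}
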